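# Label Differential Privacy with Detectably Unrealistic Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how realistic synthetic data must be in order to release a training set whose labels cannot be inferred from its features. Previous work formalized this goal as *label differential privacy with conditional features*, and gave a local mechanism whose privacy guarantee degrades by the Rényi divergence $\Delta$ between real and synthetic features. We show that the part of this divergence that a discriminator can detect is almost free. Suppose that some set in a known finite class contains nearly all the real features of each label, and is rare enough under the generator to account for all but $\kappa$ of the divergence. For any fixed Rényi order $\alpha\ge2$ and privacy level, we give an $r$-round local protocol that learns any finite model class from $\exp(\kappa+(\Delta-\kappa)/r)$ users, up to polynomial factors. We then prove that this exponent is optimal in the worst case for every $r$, even among fully interactive protocols. In particular, if the features are uniform on an unknown set in the class and no label is rare, then uniform noise is a good enough generator. This makes parities learnable from polynomially many users, which is impossible under local differential privacy. Our bounds concern the number of users, and the learner's running time can be exponential.

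## 1. Introduction

We consider users who want to contribute labeled examples to a public training set without revealing their labels, and without trusting a curator. Randomizing the labels is not enough. A model trained on the release can be applied to the released features, and if the model is accurate it recovers the labels (Wu et al., 2022).

Busa-Fekete et al. (2023) proposed a definition that rules out this attack. It treats a user's features as a draw from their conditional distribution given her label, and requires her output to have nearly the same distribution for every label. Their mechanism replaces some of the features with synthetic ones, and its guarantee is
$$\varepsilon=2\log\left(1+\frac{(1-\lambda)k}{\lambda}\right)+\Delta .$$
Here $k$ is the number of labels, $\lambda$ is the noise level, and $\Delta$ bounds the Rényi divergence between the real and synthetic features of each label. They evaluated utility empirically.

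This guarantee is useful only when $\Delta$ is small, which is a demanding requirement. For example, consider a hospital whose patients form a narrow subpopulation of those that a public image generator can produce. If the generator lands in this subpopulation with probability $e^{-100}$, then $\Delta\ge100$, however good its images look. Fitting a better generator seems to require the very data that the hospital is trying to collect. Moreover, an accurate generator for each label already determines an accurate classifier. *So can the definition be met, at a reasonable cost, by someone who does not already know what the data looks like?*

**Our contributions.** We split the divergence into two parts. Fix a generator $Q$, which need not depend on the label, and a finite class $\mathcal S$ of sets, which we call *discriminators*. If some $S\in\mathcal S$ contains nearly all the real features, then it exposes about $\log(1/Q(S))$ of the divergence. The remainder is *hidden*, and we assume that it is at most $\kappa$. The protocol knows $\Delta$, $\kappa$ and $\mathcal S$, but it knows neither $S$ nor $Q(S)$. We show that, for fixed privacy parameters with $\alpha\ge2$ and up to polynomial factors, the worst-case number of users needed with $r$ rounds is
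$$\exp\left(\kappa+\frac{\Delta-\kappa}{r}\right).\tag{1}$$

In more detail:

- We give a protocol that attains (1) for every finite class of bounded losses, with excess risk arbitrarily close to the fraction of real features that $S$ may miss (Theorem 5.1). With $\lceil\Delta\rceil$ rounds, the number of users is linear in $\Delta$. The protocol can also satisfy label differential privacy with static features.
- We prove a matching worst-case lower bound for every $r$ and all $\Delta\ge\kappa\ge\log 8$, provided $S$ is allowed to miss a small positive fraction of the features (Theorem 6.1). It holds even when users speak in many rounds. At $\alpha=2$ the bounds also match in $\varepsilon$, up to logarithmic factors.
- We show that uniform noise suffices as a generator when the features are uniform on an unknown member of $\mathcal S$ and no label is rare (Corollary 7.1). More generally, for a finite family of feature distributions, the exponent depends on the sub-Gaussian variance of the log-likelihood ratio instead of its mean (Proposition 7.2).
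- We give a $d$-dimensional parity problem that needs $2^{\Omega(d)}$ users under local differential privacy, and also under the pure ($\alpha=\infty$) version of the conditional definition. Under the Rényi version $O(d^2)$ users suffice, and $\Theta(d/\log d)$ rounds are necessary and sufficient for a polynomial number of users (Theorem 7.3).

## 2. Related Work

Label differential privacy with static features was introduced by Chaudhuri and Hsu (2011), and Ghazi et al. (2021) made it practical for deep learning. Its statistical cost has since been determined for nonparametric problems (Zhao et al., 2025) and for convex optimization in the local model (Chua et al., 2026). These works treat the features as public, so their guarantees do not prevent label inference.

The conditional definition of Busa-Fekete et al. (2023) is a relative of Pufferfish privacy (Kifer and Machanavajjhala, 2014), profile-based privacy (Geumlek and Chaudhuri, 2019) and distribution privacy (Kawamoto and Murakami, 2019). The closest earlier mechanism to ours is the *tupling mechanism* of Kawamoto and Murakami (2019), which hides a record in a list of random dummies. Our first round is a variant of it, and the reason it is private is familiar from the leftover hash lemma (Impagliazzo et al., 1989). Their guarantee depends on a density bound that is fixed in advance. Our protocol finds out, from the private messages themselves, how many dummies can safely be withdrawn.

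Lopuhaä-Zwakenberg and Goseling (2021) require privacy for a whole set of distributions. They show that if this set contains all distributions, then a single purely private mechanism is essentially locally differentially private, and they use public data to shrink the set. We use no public data. The idea of making each release a post-processing of the next comes from gradual release (Koufogiannis et al., 2016; Ligett et al., 2017). In that work the privacy loss grows as noise is removed, whereas our stopping rule keeps it below a level chosen beforehand.

Kasiviswanathan et al. (2011) related local differential privacy to statistical queries, and deduced that parities need exponentially many users. Lower bounds for fully interactive protocols were given by Duchi and Rogers (2019), and a round hierarchy for sequential protocols by Joseph et al. (2020). Our lower bound uses the standard product structure of transcripts, and a second-moment estimate of the kind used for parities under communication constraints (Steinhardt et al., 2016). The new difficulty is that our constraint does not limit what a message reveals in advance. The limit depends on which distributions the earlier messages have ruled out.

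## 3. Preliminaries

Let $\mathcal X$ be the feature space and $\mathcal Y$ a set of $k\ge2$ labels. For a distribution $P$ on $\mathcal X\times\mathcal Y$, we write $P_{\mathcal X}$ and $P_{\mathcal Y}$ for its marginals and $P_{\mathcal X|y}$ for the distribution of the features given label $y$. We write $Pg$ for the expectation of a function $g$ under $P$. Logarithms are natural, and $\log_+z=\max(0,\log z)$.

A *generator* is a distribution $Q$ on $\mathcal X$. We let $\nu$ be the product of $Q$ and the uniform distribution on $\mathcal Y$. A *loss class* $\mathcal F$ is a finite set of functions $f:\mathcal X\times\mathcal Y\to[0,1]$, one for each model, and $Pf$ is the *risk* of $f$.

**Definition 3.1** (Rényi divergence). For $\alpha>1$,
$$D_\alpha(P\|P')=\frac1{\alpha-1}\log \mathrm E_{P'}\left[\left(\frac{dP}{dP'}\right)^{\alpha}\right].$$
The divergence is infinite if $P$ has no density with respect to $P'$, and $D_\infty$ is the limit as $\alpha\to\infty$.

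We use three standard facts (van Erven and Harremoës, 2014). The divergence is nondecreasing in $\alpha$, it cannot increase under post-processing, and $\exp((\alpha-1)D_\alpha)$ is jointly convex. Unless we say otherwise, $2\le\alpha<\infty$.

## 4. Privacy Definitions

Busa-Fekete et al. (2023) consider mechanisms in which each user outputs one noisy example. We allow arbitrary messages and several rounds, and apply their definitions to everything that is published.

**Definition 4.1** (Protocol). In an *$r$-round protocol*, user $i\in[n]$ holds an example $(x_i,y_i)$ and private coins. In each round, every user publishes a possibly empty message. The message is a function of her example, her coins, the public coins and the messages of earlier rounds. The *transcript* consists of the public coins and all messages, and the learner's output is a function of the transcript.

**Definition 4.2** (Label differential privacy with conditional features). Let $\Pi_P(\mathbf y)$ be the distribution of the transcript when the labels are $\mathbf y\in\mathcal Y^n$ and the features $x_i\sim P_{\mathcal X|y_i}$ are independent. A protocol satisfies *$(\alpha,\varepsilon,P)$-label Rényi differential privacy* if
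$$D_\alpha(\Pi_P(\mathbf y)\,\|\,\Pi_P(\mathbf y'))\le\varepsilon$$
for all $\mathbf y,\mathbf y'$ that differ in one coordinate.

When every user applies the same mechanism once, this is their Definition 4.3. The labels are arbitrary, and the attacker may know $P$ exactly. If instead the inequality holds for every fixed feature vector, we obtain label differential privacy with *static* features. If it holds whenever one whole example is changed, we obtain *local differential privacy*.

Definition 4.2 prevents label inference. If the examples are i.i.d. from $P$, then by Pinsker's inequality no attacker guesses $y_i$ with probability above $\max_yP_{\mathcal Y}(y)+\sqrt{\varepsilon/2}$.

Our last definition describes the distributions for which we require privacy.

**Definition 4.3** (Hidden divergence). Fix a generator $Q$, a finite class $\mathcal S$ of subsets of $\mathcal X$, and parameters $0\le\kappa\le\Delta$ and $\eta\in[0,1)$. Let $\Delta(P)=\max_yD_\alpha(P_{\mathcal X|y}\|Q)$. A set $S\in\mathcal S$ is a *witness* for $P$ if
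$$P_{\mathcal X|y}(S)\ge1-\eta\ \text{ for all }y,\qquad\text{and}\qquad\Delta(P)\le\log\frac1{Q(S)}+\kappa .$$
Let $\mathcal P(\Delta,\kappa,\eta)$ be the set of distributions that have a witness and satisfy $\Delta(P)\le\Delta$.

By post-processing, any set that satisfies the first condition proves that $\Delta(P)\ge\log(1/Q(S))+2\log(1-\eta)$. The second condition says that this estimate is tight up to about $\kappa$.

The choice $\mathcal S=\{\mathcal X\}$, $\kappa=\Delta$ and $\eta=0$ assumes only that $\Delta(P)\le\Delta$. This covers the assumption of Busa-Fekete et al. (2023), since averaging their $k$ generators increases $\Delta$ by at most $\log k$. At the other extreme, suppose that $P_{\mathcal X}=Q(\cdot\mid S)$ for some $S\in\mathcal S$ and that each label has probability at least $p$. Then $dP_{\mathcal X|y}/dQ\le1/(pQ(S))$. So $S$ is a witness with $\eta=0$ and $\kappa=\log(1/p)$, however small $Q(S)$ is.

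## 5. Releasing Data with an Unrealistic Generator

Suppose that a user hides her example in a list of $m$ synthetic ones. Her label is protected if $m$ is somewhat larger than $e^{\Delta(P)}$. Such a list may be very long, but a learner who knows a witness $S$ can discard every entry outside $S$. This leaves about $mQ(S)$ entries, which is of order $e^\kappa$ when $m$ is of order $e^{\Delta(P)}$.

The obstacle is that $\Delta(P)$ is unknown. A list that is too short reveals the label, and one that is too long is useless. Mechanism 1 therefore starts with a list that is safe for all of $\mathcal P(\Delta,\kappa,\eta)$. Such lists are informative only about very rare sets $S$. If one of those sets contains the data, the learner is done. Otherwise the witness is not very rare, so $\Delta(P)$ is smaller than was feared, and the lists can be shortened. *A failure to learn certifies that it is safe to reveal more.*

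Given a parameter $\rho>0$, define for $t=1,\dots,r$
$$b=\left\lceil e^{(\Delta-\kappa)/r}\right\rceil,\qquad m_t=\left\lceil\frac{ke^\kappa b}{\rho}\right\rceil b^{\,r-t},\qquad\mathcal S_t=\{S\in\mathcal S:Q(S)\le b^{\,t-r}\}.$$
User $i$ will hold a list $u_{i,1},\dots,u_{i,m_1}$ of examples and, for each $t$, a block $B_{i,t}$ of $m_t$ positions. For a function $g$ on $\mathcal X\times\mathcal Y$, let
$$Z_{i,t}(g)=\nu g+2\sum_{j\in B_{i,t}}\big(g(u_{i,j})-\nu g\big).$$
The users are split into an odd number $q$ of equal groups. Let $\widehat E_t(g)$ be the median of the $q$ group averages of $Z_{i,t}(g)$.

---

**Mechanism 1** Gradual withdrawal of synthetic examples

**Given:** Generator $Q$; class $\mathcal S$; parameters $\Delta,\kappa,\eta,r,\rho,q$; tolerance $\theta>0$; noise level $\lambda\in[0,1)$.

**Input:** Labeled example $(x_i,y_i)$ for each user $i$.

**Output:** A block of examples from each user, and a set $\widehat S$.

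1. Each user $i$ prepares her list in private.
   - **With probability** $1-\lambda$ let $\tilde y_i=y_i$. **Otherwise** draw $\tilde y_i$ uniformly from $\mathcal Y$.
   - Draw $u_{i,1},\dots,u_{i,m_1}$ independently from $\nu$, and draw $J_i$ uniformly from $[m_1]$.
   - **With probability** $1/2$ replace $u_{i,J_i}$ by $(x_i,\tilde y_i)$.
   - For each $t$, split $[m_1]$ into consecutive blocks of length $m_t$, and let $B_{i,t}$ be the block containing $J_i$.
2. **For** $t=1,\dots,r$:
   - Each user publishes her list if $t=1$, and publishes $B_{i,t}$ if $t>1$.
   - **If** some $S\in\mathcal S_t$ has $\widehat E_t(\mathbf 1_S)\ge1-\eta-\theta$, **stop** and let $\widehat S$ be the first such set.
3. If no set was found, let $\widehat S=\emptyset$.

---

Let $T$ be the last round that is run. The learner estimates the risk of a loss $f$ by
$$\widehat R(f)=\widehat E_T(\mathbf 1_{\widehat S}f^\lambda),\qquad\text{where}\quad f^\lambda(x,y)=\frac1{1-\lambda}\Big(f(x,y)-\frac\lambda k\sum_{y'}f(x,y')\Big).$$

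**Theorem 5.1.** *Let $\alpha\ge2$, $\varepsilon>0$, $r\ge1$, $\lambda\in[0,1)$ and $\beta,\delta\in(0,1)$, and let $\mathcal F$ be a loss class. Mechanism 1 can be run with at most $r$ rounds and*
$$n=O_\alpha\left(\frac{\log(k|\mathcal S||\mathcal F|/\delta)+\Delta+\log_+(1/\varepsilon)}{(1-\lambda)^2\beta^2}\left(1+\frac{k\,e^{\kappa+(\Delta-\kappa)/r}}{e^\varepsilon-1}\right)\right)$$
*users so that the following hold.*

1. *It satisfies $(\alpha,\varepsilon,P)$-label Rényi differential privacy for every $P\in\mathcal P(\Delta,\kappa,\eta)$.*
2. *If $\lambda>0$, it satisfies label differential privacy with static features at every order, with parameter $\log(1+(1-\lambda)k/\lambda)$.*
3. *Suppose that the examples are i.i.d. from some $P\in\mathcal P(\Delta,\kappa,\eta)$. Then with probability at least $1-\delta$, we have $|\widehat R(f)-Pf|\le\eta+\beta$ for all $f\in\mathcal F$, and every minimizer $\hat f$ of $\widehat R$ over $\mathcal F$ satisfies $P\hat f\le\min_{f\in\mathcal F}Pf+\eta+\beta$.*

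The privacy guarantee has no failure probability. The chance of stopping too late is included in the Rényi divergence. The mechanism depends on $\mathcal F$ only through a bound on its size, so the learner is not tied to a model class. When $r\ge\Delta$, the exponential factor is at most $e^{\kappa+1}$, and the detectable divergence only adds to the description length $\log(|\mathcal S||\mathcal F|)$.

The lists in Mechanism 1 have length exponential in $\Delta$. For the uniform generator they can be sent implicitly.

**Proposition 5.2.** *If $\alpha=2$, $k=2$ and $Q$ is uniform on $\{0,1\}^d$, then Theorem 5.1 holds for a variant of Mechanism 1 in which each user sends $O(d+\Delta+\log_+(1/\varepsilon))$ bits in total.*

## 6. Quantifying the Cost of Hidden Divergence and Few Rounds

We now show that neither term in the exponent of Theorem 5.1 can be improved. In this section $\mathcal X=\mathbb F_2^d$, $\mathcal Y=\{0,1\}$, $Q$ is uniform, and $\mathcal S$ is the class of affine subspaces, so that $\log|\mathcal S|=O(d^2)$.

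We say that a protocol *learns parities* if, whenever the features are uniform and the label is a nonconstant affine function of them, it outputs a classifier with error at most $1/4$ with probability at least $2/3$. The classifier may be arbitrary. Let
$$\varepsilon_\alpha=\big(e^{(\alpha-1)\varepsilon}-1\big)^{1/(\alpha-1)},\qquad\Lambda=1+\Delta+\log_+(1/\varepsilon).$$

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\ge2$, $\varepsilon>0$, $\eta\in(0,1)$, $\Delta\ge\kappa\ge\log8$ and $2^d\ge e^{3\Delta}/(\eta\min(1,\varepsilon))^2$. Suppose that an $r$-round protocol learns parities and satisfies $(\alpha,\varepsilon,P)$-label Rényi differential privacy for every $P\in\mathcal P(\Delta,\kappa,\eta)$. Then*
$$n\ge\frac{c}{\Lambda^2}\cdot\frac{e^{\kappa+(\Delta-\kappa)/r}}{\varepsilon_\alpha}.$$

To compare Theorems 5.1 and 6.1, take $\lambda=0$, $\eta\le\beta=1/8$ and the smallest allowed $d$, and let $\mathcal F$ be the zero-one losses of the affine classifiers. Since $\varepsilon_2=e^\varepsilon-1$ and $n\ge1$, at $\alpha=2$ the bounds agree up to a polynomial in $\Lambda$ and $\log(1/\eta)$, uniformly in $r$. For fixed $\alpha>2$ they differ by a further factor of at most $1+1/\varepsilon$.

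Two special cases explain the guarantee of Busa-Fekete et al. (2023). If $r=1$, or if $\kappa=\Delta$, then
$$\varepsilon+\log n\ge\Delta-O(\log\Lambda).$$
So with one round, or with no assumption beyond a bound on the divergence, the additive $\Delta$ in the privacy loss can be avoided only by using exponentially many users. Interaction and a witness are both needed to do better.

The proof shows that every protocol must proceed in stages, as Mechanism 1 does. Suppose that the transcript is still consistent with features that lie on a random subspace of dimension $j$. Then it is also consistent with adding, at any one point, an atom that is too light to be noticed. This atom carries the hidden divergence. Protecting every possible atom limits what users can reveal in the next round. That limit in turn prevents the protocol from ruling out subspaces whose dimension is much above $j+\log_2(n\varepsilon_\alpha e^{-\kappa})$.

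## 7. Learning Without a Trained Generator

Theorem 5.1 applies even when the generator knows nothing about the data. Take $Q$ uniform on $\{0,1\}^d$, $\kappa=\log(1/p)$, $\Delta=d\log2+\kappa$ and $\eta=\lambda=0$. The example after Definition 4.3 gives the following.

**Corollary 7.1.** *Let $\mathcal S$ be a class of subsets of $\{0,1\}^d$, and let $\alpha\ge2$ and $\varepsilon\le1$. Consider all $P$ such that $P_{\mathcal X}$ is uniform on a member of $\mathcal S$ and every label has probability at least $p$. There is a $d$-round protocol with*
$$n=O_\alpha\left(\frac{k}{p\,\varepsilon\beta^2}\left(d+\log\frac{|\mathcal S||\mathcal F|}{p\,\varepsilon\delta}\right)\right)$$
*users that, for every such $P$, satisfies $(\alpha,\varepsilon,P)$-label Rényi differential privacy and attains excess risk at most $\beta$ over $\mathcal F$ with probability at least $1-\delta$.*

The labels may depend on the features in any way. The features also need not be exactly uniform, as long as their log-likelihood ratio is concentrated.

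**Proposition 7.2.** *Let $\mathcal G$ be a finite family of distributions on $\mathcal X$. Suppose that for each $G\in\mathcal G$ and $X\sim G$, the variable $W=\log\frac{dG}{dQ}(X)$ has mean at most $\Delta_0$ and satisfies $\mathrm E\,e^{z(W-\mathrm EW)}\le e^{z^2\sigma^2/2}$ for all real $z$. For $p,\eta\in(0,1)$ let*
$$\kappa=\frac{(\alpha-1)\sigma^2}{2}+\sigma\sqrt{2\log\frac1{p\eta}}+2\log\frac1p .$$
*Then there is a class $\mathcal S$ with $|\mathcal S|\le|\mathcal G|$ such that $\mathcal P(\Delta_0+\kappa,\kappa,\eta)$ contains every $P$ with $P_{\mathcal X}\in\mathcal G$ and $\min_yP_{\mathcal Y}(y)\ge p$.*

For example, $\mathcal G$ could be a finite set of fine-tuned versions of a public model $Q$. With enough rounds, the number of users is linear in $\log|\mathcal G|$ and in the Kullback–Leibler bound $\Delta_0$. The exponent depends only on the fluctuations $\sigma$ and on $\alpha$, $p$ and $\eta$.

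Finally, we compare the privacy definitions on a single problem.

**Theorem 7.3.** *In the setting of Section 6, fix $\alpha\ge2$ and $\varepsilon>0$, let $d$ be sufficiently large, and let $\mathcal P=\mathcal P(d\log2,\log8,1/8)$. The number of users needed to learn parities is:*

1. *$O(d^2\,2^{d/r})$ and $\Omega(2^{d/(4r)}/d^2)$, for $r$-round protocols that satisfy $(\alpha,\varepsilon,P)$-label Rényi differential privacy for all $P\in\mathcal P$;*
2. *$\Omega(2^d)$ for any number of rounds, under $(\infty,\varepsilon,P)$-label Rényi differential privacy for all $P\in\mathcal P$;*
3. *$\Omega(2^d)$ for any number of rounds, under local differential privacy with parameters $(\alpha,\varepsilon)$.*

The third part is a version of the known lower bound for parities, and we include it for comparison. The family $\mathcal P$ contains every balanced distribution on two examples with different features and labels. So the *first* message of any protocol must essentially be locally differentially private. Even so, interaction reduces the number of users from exponential to polynomial.

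The gap between the first two parts contrasts with local differential privacy, where relaxing pure privacy to approximate privacy with a sufficiently small $\delta$ gives essentially no extra power (Bun et al., 2018).

## 8. Conclusion

We have determined, in the worst case and up to polynomial factors, how the quality of a generator affects the number of users needed under label differential privacy with conditional features, at Rényi orders $\alpha\ge2$. Divergence that a discriminator can detect can be paid for with rounds of interaction. Hidden divergence costs exponentially many users, however many rounds are available.

Our results have two main limitations. The learner searches over $\mathcal S$ and processes long lists, so it can take exponential time. Also, like the bound on $\Delta$ in previous work, the bound on $\kappa$ is an assumption on which privacy depends, and we do not claim that $\kappa$ is small for any particular real dataset. Theorem 6.1 shows that this assumption cannot simply be dropped.

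## References

M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

R. Busa-Fekete, A. Muñoz Medina, U. Syed, and S. Vassilvitskii. Label differential privacy and private training data release. In *ICML*, 2023.

K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. In *COLT*, 2011.

L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

J. Geumlek and K. Chaudhuri. Profile-based privacy for locally private computations. arXiv:1903.09084, 2019.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. In *NeurIPS*, 2021.

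R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In *SODA*, 2020.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

Y. Kawamoto and T. Murakami. Local obfuscation mechanisms for hiding probability distributions. In *ESORICS*, 2019.

D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 39(1), 2014.

F. Koufogiannis, S. Han, and G. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

K. Ligett, S. Neel, A. Roth, B. Waggoner, and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy constrained ERM. In *NeurIPS*, 2017.

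M. Lopuhaä-Zwakenberg and J. Goseling. The privacy-utility tradeoff of robust local differential privacy. arXiv:2101.09139, 2021.

H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 1970.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. In *COLT*, 2016.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60(7), 2014.

R. Wu, J. P. Zhou, K. Q. Weinberger, and C. Guo. Does label differential privacy prevent label inference attacks? arXiv:2202.12968, 2022.

P. Zhao, C. Ma, L. Shen, S. Wang, and R. Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309, 2025.

## A. Proof of Theorem 5.1

Let $V_t$ be the pair consisting of user $i$'s list and her block $B_{i,t}$. The blocks are nested, so $V_t$ determines her first $t$ messages. Write $V_t(y)$ for its distribution when her label is $y$ and $x_i\sim P_{\mathcal X|y}$.

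**Lemma A.1.** *There is a constant $C_\alpha\ge1$ such that for all $y,y'$ and $t$, with $z=ke^{\Delta(P)}/m_t$,*
$$\exp\big((\alpha-1)D_\alpha(V_t(y)\|V_t(y'))\big)\le1+C_\alpha(z+z^{\alpha-1}).$$

*Proof.* The density of $(x_i,\tilde y_i)$ with respect to $\nu$ is
$$w_y(x,\tilde y)=k\Pr[\tilde y\mid y]\,\frac{dP_{\mathcal X|y}}{dQ}(x).$$
Let $K=ke^{\Delta(P)}$. For $s\in\{2,\alpha\}$ we have $\sum_{\tilde y}\Pr[\tilde y\mid y]^s\le1$ and $D_s\le D_\alpha$, and so $\nu(w_y^s)\le K^{s-1}$.

Consider the reference distribution in which the list is i.i.d. from $\nu$ and the block $B$ is uniform and independent of it. Expectations in this proof are under this distribution. With respect to it, $V_t(y)$ has density
$$A_y=\frac12+\frac1{2m_t}\sum_{j\in B}w_y(u_j)\ \ge\ \frac12 .$$
Let $\psi(a)=a^\alpha-1-\alpha(a-1)$. There is a constant $c_\alpha$ such that $\psi(a)\le c_\alpha(|a-1|^2+|a-1|^\alpha)$ for all $a\ge0$. Since $\mathrm EA_y=\mathrm EA_{y'}=1$,
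$$\mathrm E\big[A_y^\alpha A_{y'}^{1-\alpha}\big]-1=\mathrm E\big[A_{y'}\,\psi(A_y/A_{y'})\big]\le2^{\alpha-1}c_\alpha\,\mathrm E\big[|A_y-A_{y'}|^2+|A_y-A_{y'}|^\alpha\big].$$
Now $A_y-A_{y'}=\frac1{2m_t}\sum_{j\in B}\xi_j$, where $\xi_j=w_y(u_j)-w_{y'}(u_j)$. The $\xi_j$ are independent and centered, and $\mathrm E|\xi_j|^s\le2K^{s-1}$ for $s\in\{2,\alpha\}$. Hence $\mathrm E|A_y-A_{y'}|^2\le z$.

Rosenthal's (1970) inequality states that for independent centered variables and $\alpha\ge2$,
$$\mathrm E\Big|\sum_j\xi_j\Big|^\alpha\le R_\alpha\Big(\Big(\sum_j\mathrm E\xi_j^2\Big)^{\alpha/2}+\sum_j\mathrm E|\xi_j|^\alpha\Big),$$
where $R_\alpha$ depends only on $\alpha$. It gives $\mathrm E|A_y-A_{y'}|^\alpha\le R_\alpha(z^{\alpha/2}+z^{\alpha-1})$. Finally $z^{\alpha/2}\le z+z^{\alpha-1}$, because $1\le\alpha/2\le\alpha-1$. □

**Parameters.** We may assume that $r\le\Delta+1$, since reducing a larger $r$ to $\lfloor\Delta\rfloor+1$ increases $e^{(\Delta-\kappa)/r}$ by a factor of at most $e$. Set
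$$\theta=\frac\beta4,\qquad\rho=\frac{e^\varepsilon-1}{6C_\alpha},\qquad n_0=\left\lceil\frac{160\,m_r}{(1-\lambda)^2\theta^2}\right\rceil .$$
Let $q\ge9$ be the smallest odd integer such that
$$e^{-q/8}\le\min\left\{\frac{\rho}{(ke^\Delta)^{\alpha-1}},\ \frac{\delta}{r|\mathcal S|(|\mathcal F|+1)}\right\}.\tag{2}$$
We use $q$ groups of $n_0$ users. Since $m_r\le1+2ke^{\kappa+(\Delta-\kappa)/r}/\rho$, the number $n=qn_0$ satisfies the stated bound.

The variables $Z_{i,t}(g)$ are determined in Step 1 of the mechanism. So they are defined whether or not round $t$ is reached, and they are independent across users.

**Lemma A.2.** *Suppose that the users' examples are independent. Fix $t$, a set $S\in\mathcal S_t$, and a function $g$ with $|g(x,y)|\le\mathbf 1_S(x)/(1-\lambda)$. Then $\mathrm EZ_{i,t}(g)=\mathrm E\,g(x_i,\tilde y_i)$. Call a group* bad *if its average of $Z_{i,t}(g)$ differs from the expectation of that average by more than $\theta$. With probability at least $1-e^{-q/8}$, fewer than $3q/8$ groups are bad.*

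*Proof.* Condition on $J_i$. The entry at $J_i$ is $(x_i,\tilde y_i)$ with probability $1/2$, and otherwise has distribution $\nu$. All other entries have distribution $\nu$. This gives the expectation, which does not depend on $J_i$.

The entries are conditionally independent, and $m_tQ(S)\le m_r$. Therefore
$$\operatorname{Var}Z_{i,t}(g)\le\frac{4\,(4+m_tQ(S))}{(1-\lambda)^2}\le\frac{20\,m_r}{(1-\lambda)^2}.$$
By Chebyshev's inequality, each group is bad with probability at most $1/8$. By Hoeffding's inequality, the probability that at least $3q/8$ groups are bad is at most $e^{-2q(1/4)^2}=e^{-q/8}$. □

Fix $P\in\mathcal P(\Delta,\kappa,\eta)$ and a witness $S^*$. Let $t^*$ be the first $t$ with $S^*\in\mathcal S_t$, which exists because $\mathcal S_r=\mathcal S$. We claim that
$$ke^{\Delta(P)}/m_{t^*}\le\rho .\tag{3}$$
If $t^*=1$, then $e^{\Delta(P)}\le e^\Delta\le e^\kappa b^r$. If $t^*>1$, then $Q(S^*)>b^{\,t^*-1-r}$, and so $e^{\Delta(P)}\le e^\kappa/Q(S^*)\le e^\kappa b^{\,r-t^*+1}$. In both cases (3) follows from $m_{t^*}\ge ke^\kappa b^{\,r-t^*+1}/\rho$.

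*Proof of part 1.* Fix $\mathbf y,\mathbf y'$ that differ only at user $i$. Let $\omega$ consist of the features and coins of all other users. It has the same distribution under $\mathbf y$ and $\mathbf y'$, and is independent of user $i$'s features and coins.

Let $\mathcal E$ be the event that, among the groups not containing $i$, fewer than $3q/8$ have an average of $Z_{\cdot,t^*}(\mathbf 1_{S^*})$ below $1-\eta-\theta$. This event depends only on $\omega$. Whatever the labels are, each group average has expectation at least $1-\eta$. So $\Pr[\mathcal E^c]\le e^{-q/8}$ by Lemma A.2.

Suppose that $\omega\in\mathcal E$. Even counting the group of user $i$, fewer than $3q/8+1\le q/2$ averages are below $1-\eta-\theta$. So the mechanism stops by round $t^*$ *for every value of her list and blocks*. Given such an $\omega$, the transcript is a function of $V_{t^*}$. Given any other $\omega$, it is a function of $V_r$.

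We now apply joint convexity over $\omega$, post-processing and Lemma A.1. On $\mathcal E$ we use (3), and off $\mathcal E$ we use $z\le ke^\Delta$. This gives
$$\begin{aligned}\exp\big((\alpha-1)D_\alpha(\Pi_P(\mathbf y)\|\Pi_P(\mathbf y'))\big)&\le1+C_\alpha(\rho+\rho^{\alpha-1})+2C_\alpha e^{-q/8}(ke^\Delta)^{\alpha-1}\\&\le1+3C_\alpha(\rho+\rho^{\alpha-1})\\&\le1+\max\{e^\varepsilon-1,\ (e^\varepsilon-1)^{\alpha-1}\}\\&\le e^{(\alpha-1)\varepsilon}.\end{aligned}$$
The second line uses (2), and the third uses the choice of $\rho$. The last uses $(1+a)^{\alpha-1}\ge1+\max\{a,a^{\alpha-1}\}$ for $a\ge0$. □

*Proof of part 2.* When the features are fixed, the transcript depends on $y_i$ only through $\tilde y_i$. Each value of $\tilde y_i$ has probability between $\lambda/k$ and $1-\lambda+\lambda/k$. □

*Proof of part 3.* We have $|f^\lambda|\le1/(1-\lambda)$ and $\mathrm E[f^\lambda(x_i,\tilde y_i)\mid x_i,y_i]=f(x_i,y_i)$. By Lemma A.2, (2) and a union bound, with probability at least $1-\delta$,
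$$|\widehat E_t(\mathbf 1_S)-P_{\mathcal X}(S)|\le\theta\qquad\text{and}\qquad|\widehat E_t(\mathbf 1_Sf^\lambda)-P(\mathbf 1_Sf)|\le\theta$$
for all $t$, all $S\in\mathcal S_t$ and all $f\in\mathcal F$. On this event the mechanism finds a set $\widehat S$ by round $t^*$, and $P_{\mathcal X}(\widehat S)\ge1-\eta-2\theta$. Hence for every $f\in\mathcal F$,
$$Pf-\eta-3\theta\le\widehat R(f)\le Pf+\theta .$$
Both claims follow, since $4\theta=\beta$. □

## B. Proof of Proposition 5.2

Let $D=\max\{d+1,\lceil\log_2m_1\rceil\}$, and identify the positions with distinct elements of the field of order $2^D$. The user draws a uniformly random polynomial $F$ of degree at most two over this field. Entry $j$ of her list is the first $d+1$ bits of $F(j)$, in a fixed basis over $\mathbb F_2$.

To replace entry $J_i$, she changes the first $d+1$ bits of the constant term so that this entry becomes $(x_i,\tilde y_i)$. The result is uniform among the polynomials with that entry. She publishes the three coefficients in the first round, and $\lceil\log_2b\rceil$ bits in each later round. Since $r\le\Delta+1$, the total length is as stated.

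With respect to the uniform distribution, $(F,J_i)$ has density $\frac12+\frac12w_y(u_{J_i})$. So the formula for $A_y$ in Lemma A.1 is unchanged. At $\alpha=2$ that lemma uses only second moments, and the entries are pairwise independent under the reference distribution.

The values of a uniformly random $F$ are three-wise independent. So given $J_i$ and the entry at $J_i$, the other entries are uniform and pairwise independent, which is all that Lemma A.2 requires. The rest of Appendix A is unchanged. □

## C. Proof of Theorem 6.1

Since $\varepsilon_\alpha\ge e^\varepsilon-1\ge\varepsilon$, the bound holds with any $c\le1$ if $n>e^\Delta/\varepsilon$. So we assume that $n\le e^\Delta/\varepsilon$. Here $\nu$ is uniform on $\mathbb F_2^d\times\{0,1\}$. We write $P^y$ for the distribution of a whole example under $P$ given label $y$, and $C_1,C_2,\dots$ are absolute constants.

### C.1. The hard distributions

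For $1\le j\le d$, let $\Phi_j$ be the uniform distribution on injective affine maps $\phi:\mathbb F_2^j\to\mathbb F_2^d$. Let $P_\phi$ be the distribution of $(\phi(a),a_1)$ for uniform $a\in\mathbb F_2^j$. When $j=d$, its features are uniform and its label is a nonconstant affine function of them.

Call an integer $j\le d$ *admissible* if $(d-j)\log2\le\Delta-\kappa$. The assumption on $d$ implies that admissible integers are positive. For such $j$ let
$$\gamma_j=\big(e^\kappa2^{-j}/4\big)^{(\alpha-1)/\alpha}.$$
We have $e^\kappa2^{-j}\le e^\Delta2^{-d}\le1$ and $(\alpha-1)/\alpha\ge1/2$. Therefore
$$\gamma_j\le\tfrac12\,\eta\min(1,\varepsilon)\,e^{-\Delta}\le\min\{\eta,\ 1/(2n)\}.\tag{4}$$
For an example $u=(x,y)$, let $P_{\phi,u}$ be the distribution with balanced labels and
$$P_{\phi,u}^y=(1-\gamma_j)P_\phi^y+\gamma_j\delta_u,\qquad P_{\phi,u}^{1-y}=P_\phi^{1-y},$$
where $\delta_u$ is the point mass at $u$.

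**Lemma C.1.** *If $j$ is admissible, then every $P_\phi$ and $P_{\phi,u}$ belongs to $\mathcal P(\Delta,\kappa,\eta)$.*

*Proof.* Let $S$ be the image of $\phi$, and let $v=\log(1/Q(S))=(d-j)\log2$. By (4), $S$ has probability at least $1-\eta$ given either label. Since $v+\kappa\le\Delta$, it remains to show that each divergence is at most $v+\kappa$.

Let $s=(\alpha-1)/\alpha$. A distribution with density $w$ with respect to $Q$ has $\|w\|_{L^\alpha(Q)}=e^{sD_\alpha}$. For the features of $P_\phi^y$, this norm is $(2e^v)^s$, which is at most $(e^{v+\kappa}/4)^s$ because $\kappa\ge\log8$. The atom has norm $\gamma_j2^{ds}=(e^{v+\kappa}/4)^s$. Since $4^s\ge2$, the sum of these two norms is at most $e^{s(v+\kappa)}$. □

**Lemma C.2.** *Let $1\le j\le d$ and $\phi\sim\Phi_j$. For every function $\ell$ with $\nu\ell=1$,*
$$\mathrm E_\phi[P_\phi\ell]=1,\qquad\mathrm E_\phi[(P_\phi\ell-1)^2]\le2^{1-j}\,\nu\big((\ell-1)^2\big).$$

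*Proof.* Let $g_y(x)=\ell(x,y)-Q\ell(\cdot,y)$ and $v=(Qg_0^2+Qg_1^2)/2$. Then $v\le\nu((\ell-1)^2)$, and
$$P_\phi\ell-1=2^{-j}\sum_ag_{a_1}(\phi(a)).$$
Each $\phi(a)$ is uniform, so the sum is centered. For $a\ne a'$, the pair $(\phi(a),\phi(a'))$ is uniform over pairs of distinct points. So the corresponding cross term has expectation
$$-\frac{Q(g_{a_1}g_{a'_1})}{2^d-1}\le\frac{Qg_{a_1}^2+Qg_{a_1'}^2}{2(2^d-1)}.$$
Summing all terms, the second moment is at most $2^{-j}v\,\big(1+\frac{2^j-1}{2^d-1}\big)\le2^{1-j}v$. □

### C.2. Likelihood ratios of transcripts

From now on, probabilities and expectations refer to the *reference experiment*, in which the users' examples $u_1,\dots,u_n$ are i.i.d. from $\nu$. Whenever $\phi$ is random, it is independent of this experiment.

Let $\tau_t$ be the transcript after $t$ rounds, where $\tau_0$ consists of the public coins. Let $z_i^t$ be user $i$'s message in round $t$. Define
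$$\ell_i^t(u)=\frac{\Pr[u_i=u\mid\tau_t]}{\nu(u)},\qquad I_i^t=\nu\big((\ell_i^t-1)^2\big).$$
Then $\nu\ell_i^t=1$, $I_i^0=0$ and $I_i^t\le2^{d+1}$. The quantity $I_i^t$ measures how much has been revealed about user $i$.

Call a user's example and private coins her *state*. Given $\tau_{t-1}$, each message of round $t$ is a function of one state. Conditioning independent variables on separate functions of them preserves independence. By induction, the states are therefore independent given $\tau_t$, and $\ell_i^t$ is a function of $(\tau_{t-1},z_i^t)$. The states are also independent given $(\tau_{t-1},z_i^t)$.

Now suppose that the examples are instead drawn independently from $R_1,\dots,R_n$. By Bayes' rule, the densities with respect to the reference experiment are
$$\prod_{i}R_i\ell_i^t\quad\text{for }\tau_t,\qquad\qquad R_i\ell_i^t\prod_{i'\ne i}R_{i'}\ell_{i'}^{t-1}\quad\text{for }(\tau_{t-1},z_i^t).\tag{5}$$
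A *stopping time* is a variable $T\in\{0,\dots,r\}$ such that $\tau_t$ determines whether $T=t$. Splitting over the values of $T$ shows that the first formula in (5) also holds for $\tau_T$.

Let $L_\phi(\tau_t)=\prod_iP_\phi\ell_i^t$. We say that $\tau_t$ is *$j$-plausible* if
$$\Pr_{\phi\sim\Phi_j}[L_\phi(\tau_t)\ge1/2]\ge1/2 .$$
The next two lemmas do not use privacy.

**Lemma C.3.** *For every stopping time $T$ and every $1\le j\le d$,*
$$\Pr_{\phi\sim\Phi_j,\,\tau}[L_\phi(\tau_T)<1/2]\le40\cdot2^{-j}\sum_i\mathrm EI_i^T .$$

*Proof.* Fix $\phi$ and let $\xi_i=P_\phi\ell_i^T-1$. By (5), both $1+\xi_i$ and $(1+\xi_i)(1+\xi_{i'})$ for $i\ne i'$ are probability densities. So the $\xi_i$ are centered and uncorrelated. Let $X=\sum_i\xi_i$ and $Y=\sum_i\xi_i^2$, so that $\mathrm EX^2=\mathrm EY$.

Suppose that $Y\le1/4$ and $|X|\le1/4$. Then each $|\xi_i|\le1/2$, and so $\log(1+\xi_i)\ge\xi_i-\xi_i^2$. This gives $L_\phi(\tau_T)\ge e^{X-Y}\ge e^{-1/2}>1/2$.

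By Markov's inequality, the two conditions fail with total probability at most $4\mathrm EY+16\mathrm EX^2=20\mathrm EY$. Now average over $\phi$ and apply Lemma C.2. □

**Lemma C.4.** *If $d\ge7$ and the protocol learns parities, then $\Pr_{\phi\sim\Phi_d,\,\tau}[L_\phi(\tau_r)<1/2]>1/5$.*

*Proof.* For any classifier $h$, apply Lemma C.2 to $\ell(x,y)=2\cdot\mathbf 1[h(x)\ne y]$. By Chebyshev's inequality, $h$ has error at most $1/4$ under $P_\phi$ for at most a fraction $8\cdot2^{-d}\le1/16$ of the maps $\phi$.

Suppose that the conclusion fails. The protocol's failure probability under $P_\phi$, averaged over $\phi$, is then
$$\mathrm E\big[L_\phi(\tau_r)\,\mathbf 1[\text{the output has error above }1/4\text{ under }P_\phi]\big]\ge\frac12\Big(1-\frac15-\frac1{16}\Big)>\frac13 .$$
This is a contradiction. □

### C.3. Privacy limits the next round

**Lemma C.5.** *Let $j^*$ be admissible. Let $T$ be a stopping time such that, for every $1\le t\le T$, the transcript $\tau_{t-1}$ is $j$-plausible for some admissible $j\le j^*$. Then for every user $i$,*
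$$\mathrm EI_i^T\le C_1\Lambda\,\varepsilon_\alpha\,2^{j^*}e^{-\kappa}.$$

*Proof.* Fix $\zeta>0$. Let $N$ be the first $t\le T$ with $I_i^t>\zeta$, and let $N=\infty$ if there is none. Then $N\ge1$, and the event $N=t$ is determined by $(\tau_{t-1},z_i^t)$.

Consider an observer who sees $(\tau_{N-1},z_i^N)$ if $N<\infty$, and a blank symbol otherwise. This view is a function of the transcript, and it omits the other users' messages in round $N$. On the event $N<\infty$, write
$$\ell=\ell_i^N,\qquad H_P=\prod_{i'\ne i}P\ell_{i'}^{N-1}.$$

*Step 1: the privacy constraint.* Let $P\in\mathcal P(\Delta,\kappa,\eta)$. Draw the other users' examples from $P$, and give user $i$ label $y$ or $1-y$. By joint convexity and post-processing, the two views have Rényi divergence at most $\varepsilon$. By (5), on the event $N<\infty$ their densities are $H_P\,P^y\ell$ and $H_P\,P^{1-y}\ell$.

For $a\ge0$ and $\alpha\ge2$ we have $|a^{\alpha-1}-1|\ge|a-1|^{\alpha-1}$. Integrating from $1$ to $a$ gives $a^\alpha-1-\alpha(a-1)\ge|a-1|^\alpha$. Applying this to the ratio of the two densities,
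$$\mathrm E\left[\mathbf 1[N<\infty]\,H_P\,\frac{|P^y\ell-P^{1-y}\ell|^\alpha}{(P^{1-y}\ell)^{\alpha-1}}\right]\le e^{(\alpha-1)\varepsilon}-1=\varepsilon_\alpha^{\alpha-1}.\tag{6}$$
Where the second density vanishes, so does the first almost surely, and the integrand is taken to be zero.

*Step 2: protecting every atom.* Fix an admissible $j$ and a map $\phi$ in the support of $\Phi_j$. Define an event and a seminorm by
$$\mathcal E_\phi=\{N<\infty,\ H_{P_\phi}\ge1/16,\ P_\phi\ell\le8\},\qquad\|Z\|=\big(\mathrm E[\mathbf 1_{\mathcal E_\phi}|Z|^\alpha]\big)^{1/\alpha}.$$
Let $u=(x,y)$, and let $P$ be either $P_\phi$ or $P_{\phi,u}$. Then $P\ge(1-\gamma_j)P_\phi$ pointwise, and $(1-\gamma_j)^{n-1}\ge1/2$ by (4). So on $\mathcal E_\phi$ we have $H_P\ge1/32$, and also $P^{1-y}\ell=P_\phi^{1-y}\ell\le16$. Lemma C.1 and (6) now give
$$\|P^y\ell-P^{1-y}\ell\|\le A,\qquad\text{where}\quad A^\alpha=2\cdot16^\alpha\,\varepsilon_\alpha^{\alpha-1}.$$
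The expressions inside the seminorm for the two choices of $P$ differ by $\gamma_j(\ell(u)-P_\phi^y\ell)$. Hence $\|\ell(u)-P_\phi^y\ell\|\le2A/\gamma_j$.

By the triangle inequality, any two examples $u,u'$ satisfy
$$\|\ell(u)-\ell(u')\|\le4A/\gamma_j+A\le5A/\gamma_j .$$
Averaging over $u'\sim\nu$ and using $\nu\ell=1$ gives $\|\ell(u)-1\|\le5A/\gamma_j$. We raise this to the power $\alpha$ and average over $u\sim\nu$ to obtain
$$\mathrm E\big[\mathbf 1_{\mathcal E_\phi}\,\nu(|\ell-1|^\alpha)\big]\le2\cdot80^\alpha\,\varepsilon_\alpha^{\alpha-1}\gamma_j^{-\alpha}.\tag{7}$$

*Step 3: averaging over subspaces.* Let $\mathcal A_j$ be the event that $N<\infty$ and $\tau_{N-1}$ is $j$-plausible. Fix a transcript in $\mathcal A_j$ and draw $\phi\sim\Phi_j$. With probability at least $1/2$ we have $L_\phi(\tau_{N-1})\ge1/2$. By Lemma C.2 and Markov's inequality, each of $P_\phi\ell_i^{N-1}$ and $P_\phi\ell$ exceeds $8$ with probability at most $1/8$.

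Since $L_\phi(\tau_{N-1})=H_{P_\phi}\,P_\phi\ell_i^{N-1}$, the transcript lies in $\mathcal E_\phi$ with probability at least $1/4$. Averaging (7) over $\phi$ therefore gives
$$\mathrm E\big[\mathbf 1_{\mathcal A_j}\,\nu(|\ell-1|^\alpha)\big]\le8\cdot80^\alpha\,\varepsilon_\alpha^{\alpha-1}\gamma_j^{-\alpha}.$$
We also have $\nu(|\ell-1|)\le2$. Hölder's inequality between the exponents $1$ and $\alpha$ yields
$$\mathrm E\big[\mathbf 1_{\mathcal A_j}I_i^N\big]\le2^{\frac{\alpha-2}{\alpha-1}}\Big(8\cdot80^\alpha\,\varepsilon_\alpha^{\alpha-1}\gamma_j^{-\alpha}\Big)^{\frac1{\alpha-1}}\le C_2\,\varepsilon_\alpha\,2^je^{-\kappa},$$
where $C_2\ge1$ and we used $\gamma_j^{-\alpha/(\alpha-1)}=4\cdot2^je^{-\kappa}$.

*Step 4: integrating the tail.* By assumption, the events $\mathcal A_j$ for admissible $j\le j^*$ cover the event $N<\infty$. Summing over $j$,
$$\zeta\Pr[I_i^T>\zeta]\le\zeta\Pr[N<\infty]\le M,\qquad\text{where}\quad M=2C_2\,\varepsilon_\alpha2^{j^*}e^{-\kappa}.$$
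This holds for every $\zeta>0$, and $I_i^T\le2^{d+1}$. Hence
$$\mathrm EI_i^T\le\int_0^{2^{d+1}}\min\{1,M/\zeta\}\,d\zeta\le M\big(1+\log_+(2^{d+1}/M)\big)\le M\Lambda .$$
The last step uses $2^{d+1}/M\le2^{d-j^*}e^\kappa/\varepsilon_\alpha\le e^\Delta/\varepsilon$. □

### C.4. Completing the proof

Let
$$g=\left\lfloor\frac{\Delta-\kappa}{r\log2}\right\rfloor,\qquad j_t=d-(r+1-t)g\quad\text{for }t=1,\dots,r+1 .$$
These integers are admissible and nondecreasing, and $j_{r+1}=d$. Let $T$ be the first $t<r$ such that $\tau_t$ is not $j_{t+1}$-plausible, and let $T=r$ if there is none. Since $L_\phi(\tau_0)=1$, we have $T\ge1$.

For $1\le t\le r$, the stopping time $T_t=\min(T,t)$ satisfies the hypothesis of Lemma C.5 with $j^*=j_t$. Combining that lemma with Lemma C.3,
$$\Pr_{\phi\sim\Phi_{j_{t+1}},\,\tau}[L_\phi(\tau_{T_t})<1/2]\le\pi,\qquad\text{where}\quad\pi=40C_1\,n\Lambda\,\varepsilon_\alpha\,e^{-\kappa}2^{-g}.\tag{8}$$
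By Markov's inequality, $\tau_{T_t}$ fails to be $j_{t+1}$-plausible with probability at most $2\pi$. There are two cases.

- If $g\ge1$, then $r\le2\Delta$. Since $\Pr[T=t]\le2\pi$ for each $t<r$, we get $\Pr[T<r]\le4\Delta\pi$.
- If $g=0$, then every $j_t$ equals $d$. So $T<r$ implies that $\tau_{T_r}$ is not $d$-plausible, and $\Pr[T<r]\le2\pi\le4\Delta\pi$.

Using (8) with $t=r$,
$$\Pr_{\phi\sim\Phi_d,\,\tau}[L_\phi(\tau_r)<1/2]\le\Pr[T<r]+\pi\le5\Delta\pi .$$
Since $2^d\ge e^{3\Delta}\ge2^9$, Lemma C.4 applies, and gives $\pi>1/(25\Delta)$. The theorem follows from $2^g\ge\frac12e^{(\Delta-\kappa)/r}$ and $\Delta\le\Lambda$. □

## D. Proof of Proposition 7.2

For $G\in\mathcal G$, let $\mu=\mathrm EW$ and $a=\sigma\sqrt{2\log(1/(p\eta))}$. Define
$$S_G=\Big\{x:\log\frac{dG}{dQ}(x)\ge\mu-a\Big\},$$
and let $\mathcal S$ consist of these sets. Then $Q(S_G)\le e^{a-\mu}$. The sub-Gaussian tail bound gives $G(S_G)\ge1-p\eta$.

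Suppose that $P_{\mathcal X}=G$ and that every label has probability at least $p$. Then $P_{\mathcal X|y}\le G/p$, and so $P_{\mathcal X|y}(S_G)\ge1-\eta$. Moreover,
$$D_\alpha(P_{\mathcal X|y}\|Q)\le\frac{\log\mathrm E\,e^{(\alpha-1)W}}{\alpha-1}+\frac\alpha{\alpha-1}\log\frac1p\le\mu+\frac{(\alpha-1)\sigma^2}2+2\log\frac1p=\mu-a+\kappa .$$
This is at most $\log(1/Q(S_G))+\kappa$, and also at most $\Delta_0+\kappa$. □

## E. Proof of Theorem 7.3

*Part 1.* The distributions with uniform features and nonconstant affine labels belong to $\mathcal P$, with witness $\mathcal X$. For the upper bound, apply Theorem 5.1 to the zero-one losses of the affine classifiers, with $\lambda=0$, $\beta=1/8$ and $\delta=1/3$. For the lower bound, note that $\mathcal P$ contains $\mathcal P(\frac d4\log2,\log8,1/8)$, and that Theorem 6.1 applies to this family once $d$ is large.

For the other two parts we use the notation of Section C.2. By Lemmas C.3 and C.4, every protocol that learns parities satisfies
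$$\sum_i\mathrm EI_i^r\ge2^d/200 .\tag{9}$$

*Part 2.* For $x\ne x'$, the uniform distribution on $\{(x,0),(x',1)\}$ belongs to $\mathcal P$, with witness $\{x,x'\}$. We show by induction on $t$ that, almost surely, every $\ell_i^t$ takes values in $[e^{-3\varepsilon},e^{3\varepsilon}]$. This is clear for $t=0$.

Assume the claim for $t-1$, and consider the two-point distribution above. By (5), under the two labels of user $i$ the view $(\tau_{t-1},z_i^t)$ has densities $H\ell_i^t(x,0)$ and $H\ell_i^t(x',1)$. The common factor $H$ is positive by the induction hypothesis. Pure privacy then implies that $\ell_i^t(x,0)$ and $\ell_i^t(x',1)$ are within a factor $e^\varepsilon$ of each other.

Any two examples are joined by a chain of at most three such pairs. Since $\nu\ell_i^t=1$, this completes the induction. Hence $I_i^r\le e^{3\varepsilon}$, and (9) gives $n\ge2^d/(200e^{3\varepsilon})$.

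*Part 3.* Let user $i$ hold $u$, and draw the other examples from $\nu$. By (5), the transcript has density $\ell_i^r(u)$. Local differential privacy at order $\alpha$ implies it at order $2$, so joint convexity gives $\mathrm E[\ell_i^r(u)^2]\le e^\varepsilon$. Averaging over $u\sim\nu$ gives $\mathrm EI_i^r\le e^\varepsilon-1$, and (9) gives $n\ge2^d/(200(e^\varepsilon-1))$. □
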